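# Two for One: The Cost of a Malicious Node in Every Statistical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning the same nodes report on a very large number of parameters, so an attacker leaves evidence in many places. We determine how much of the damage this evidence can undo. Suppose that $n$ nodes report on $p$ independent blocks of parameters and that $n_0$ nodes are controlled by an omniscient attacker. We prove that, for every dominated statistical model and every compact metric loss, the minimax risk as $p\to\infty$ is within a factor of two of the risk of $n-2n_0$ clean samples. Thus a malicious node costs two samples, and the error floor of classical robust statistics disappears.

We then ask how much of this is achievable efficiently. Our detector TENDER uses only ranks and runs in polynomial time. Given $p\ge n^r$ blocks of $Q$ coordinates and a small constant fraction of malicious nodes, it recovers the marginal distributions with squared error $\tilde O(Q^{1/r}/n)$. A statistical query lower bound shows that the factor $Q^{1/r}$ cannot be improved in that model of computation, although unrestricted computation reduces it to a logarithm.

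## 1 Introduction

Federated learning (FL) trains a model from messages that local nodes send to a central server. A Byzantine node may send anything, and a few such nodes can ruin a plain average (Blanchard et al., 2017). Robust aggregators such as the coordinate-wise median limit the harm (Yin et al., 2018), but they inherit a barrier that goes back to Huber (1964). On a single coordinate, a fraction $\varepsilon$ of malicious nodes can make distributions at total variation distance $\varepsilon$ indistinguishable. The error then has a floor that no number of nodes removes.

Malicious node detection offers a way around this barrier, because the same nodes are malicious in every coordinate. MANDERA (W. Zhu et al., 2021) makes the idea explicit. It keeps the number of nodes fixed, treats the coordinates as independent trials, and clusters the nodes by the mean and variance of their ranks. Its guarantee covers three specified attacks. Its authors leave open what happens under adaptive attacks, and suggest that higher order moments may help.

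In the literature, the gain from many coordinates is well understood for one task, the estimation of a mean or center of symmetry in Euclidean norm. There, spectral filters reach the attack-free rate, up to at most logarithmic factors, once the dimension is large (Diakonikolas et al., 2016; Allouah et al., 2023; B. Zhu et al., 2023; Novikov et al., 2023). Such a guarantee allows an attacker to concentrate its effect on a few coordinates. It also says nothing about tasks whose clean error is $1/n$ or exponentially small. Higher moment methods (Hopkins & Li, 2018; Kothari et al., 2018) need many more nodes than coordinates. Learning from untrusted batches (Qiao & Valiant, 2018) and testing with Byzantine sensors (Ren et al., 2018) also exploit repeated reports, but all of those reports concern one unknown distribution.

In this paper, every block has its own unknown distribution, and the model, the loss and the attack are arbitrary. Let $\mathcal R(m)$ be the minimax risk with $m$ clean samples, and let $\mathcal R_p(n,n_0)$ be the minimax risk per block under attack. Our main result is that

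$$\tfrac12\,\mathcal R(n-2n_0)\ \le\ \liminf_{p\to\infty}\mathcal R_p(n,n_0)\ \le\ \limsup_{p\to\infty}\mathcal R_p(n,n_0)\ \le\ 2\,\mathcal R(n-2n_0).\tag{1}$$

This is a statistical counterpart of the rule in coding theory that one error costs as much as two erasures.

We make four contributions. **(1)** We prove Equation 1, with a defense that does not know $n_0$ (Theorems 1 and 2). **(2)** We show that ranks alone restore the clean rate for entire marginal distributions, tails included, once $p\ge n$ (Corollary 1). **(3)** We give a polynomial time detector based on joint rank statistics of $2r$ nodes. It comes within a factor $n^{O(1/r)}$ of the parametric rate in every model with polynomial size nets (Theorem 3 and Corollary 2). **(4)** We prove a statistical query lower bound that matches Theorem 3, which quantifies what higher order moments can buy (Theorem 4).

## 2 Defense Formalization

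### 2.1 Notations

There are $n$ nodes. The $n_1$ benign nodes form a set $\mathcal I_b$, and the $n_0<n/2$ malicious nodes form a set $\mathcal I_m$. These sets are fixed before the data are drawn and are unknown to the server.

The message matrix $\boldsymbol M$ has $n$ rows and $p$ *blocks*, with entries $M_{i,j}$ in a measurable space $\mathcal X$. A block may be one coordinate or a group of arbitrarily dependent coordinates. A *model* is a family $\mathcal P$ of distributions on $\mathcal X$, and block $j$ has an unknown distribution $P_j\in\mathcal P$. The benign entries are independent, with $M_{i,j}\sim P_j$. An *attack* is any randomized rule that fills in the malicious rows after seeing $P_1,\dots,P_p$ and all benign entries.

The server estimates $\theta=(\theta(P_1),\dots,\theta(P_p))$, where $\theta(P)$ lies in a separable metric space $(\Theta,d)$. The loss is $\bar d(a,b)=\frac1p\sum_j d(a_j,b_j)$. Allowing randomized estimators, define

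$$\mathcal R(m)=\inf_T\sup_{P\in\mathcal P}\mathbb E\,d\big(T(X_1,\dots,X_m),\theta(P)\big),\qquad \mathcal R_p(n,n_0)=\inf_{\hat\theta}\sup\ \mathbb E\,\bar d\big(\hat\theta(\boldsymbol M),\theta\big).$$

Here $X_1,\dots,X_m$ are independent samples from $P$. The second supremum runs over $P_1,\dots,P_p$, the set $\mathcal I_m$ and the attack.

We call the problem *standard* if $\Theta$ is compact and all members of $\mathcal P$ have densities with respect to one $\sigma$-finite measure. Equation 1 holds for every standard problem. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes absolute constants.

### 2.2 Behaviour of benign nodes

Fix estimators $T_1,\dots,T_n$, where $T_m$ takes $m$ samples. They need not be robust. For a nonempty set $I$ of nodes, let $T(I)\in\Theta^p$ be the result of applying $T_{|I|}$ to the rows in $I$, block by block, with independent randomness if any is used.

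Call positive numbers $b_1,\dots,b_n$ *valid at level* $\delta$ if, for all $P_1,\dots,P_p$ and every nonempty $I\subseteq\mathcal I_b$,

$$\mathbb P\big(\bar d(T(I),\theta)\ge b_{|I|}\big)\le\delta\,2^{-n}.\tag{2}$$

The losses in different blocks are independent. Hoeffding's inequality and the exponential Markov inequality therefore give the two parts of the following lemma.

**Lemma 1.** *Let $\ell_m$ be the loss of $T_m$ on $m$ clean samples.*

*(a) If $\mathbb E\ell_m\le s_m$ for all $P$ and $m$, then $b_m=s_m+\operatorname{diam}(\Theta)\sqrt{(n+\log p)/(2p)}$ is valid at level $1/p$.*

*(b) If $\mathbb E e^{\ell_m/s_m}\le2$ for all $P$ and $m$, and $p\ge n$, then $b_m=3s_m$ is valid at level $e^{-n}$.*

### 2.3 Behaviour of malicious nodes under the posterior attack

**Definition 1** (Posterior attack). *Fix a prior on $\mathcal P$ and a set $I$ of $n-2n_0$ benign nodes. In each block, the attacker draws a distribution from the posterior given the messages of $I$. The malicious nodes send independent samples from that distribution.*

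The malicious nodes are now exactly as credible as the $n_0$ benign nodes outside $I$, however many blocks the server inspects. This gives the lower bound, which is proved in Appendix A.

**Theorem 1.** *For every standard problem and every $p\ge1$,*

$$\mathcal R_p(n,n_0)\ge\tfrac12\,\mathcal R(n-2n_0).$$

### 2.4 Malicious node detection for an arbitrary attack

The matching defense looks for a large set of nodes whose subsets all agree.

---
**Algorithm 1** Detection by consistency

**Input:** The matrix $\boldsymbol M$, estimators $T_m$ and valid radii $b_m$.

1. Compute $T(I)$ for every nonempty set $I$ of nodes.
2. Find a largest set $S$ for which some $\hat\theta\in\Theta^p$ satisfies $\bar d(\hat\theta,T(I))<b_{|I|}$ for all nonempty $I\subseteq S$.

**Output:** The predicted benign set $\hat{\mathcal I}_b=S$ and the estimate $\hat\theta$.

---

Searches of this kind appear in the work of Steinhardt et al. (2018) on resilience and of Liu et al. (2021) on redundancy. Links between high confidence and robustness are studied by Hopkins et al. (2020). The point here is that independent blocks supply the required redundancy for every estimator, at its clean risk. The proof, which is short, is in Appendix B.

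**Theorem 2.** *Let the radii be valid at level $\delta$. Under every attack, with probability at least $1-\delta$, Algorithm 1 satisfies $|\hat{\mathcal I}_b|\ge n_1$ and*

$$\bar d(\hat\theta,\theta)\le2b_{n-2n_0},\qquad \bar d(T(I),\theta)\le b_{|I|}+2b_{n-2n_0}\quad\text{for all nonempty } I\subseteq\hat{\mathcal I}_b .$$

*For every standard problem there is a defense, not depending on $n_0$, whose risk is at most*

$$2\,\mathcal R(n-2n_0)+3\operatorname{diam}(\Theta)\sqrt{(n+\log p)/p}.$$

Theorems 1 and 2 prove Equation 1. Malicious nodes may survive detection, since they can always behave honestly. Those that survive cannot spoil the original estimator.

For example, the endpoint of a uniform distribution is estimated at the rate $1/(n-2n_0)$, even when 49% of the nodes are malicious. For a test between two distributions with Chernoff information $c\in(0,\infty)$, the limiting error probability is $\exp(-(c+o(1))(n-2n_0))$. The second example shows that the coefficient of $n_0$ is exactly two. Ren et al. (2018) found the same coefficient for sensors that repeatedly observe a single binary hypothesis.

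**Remark.** *Independence of the blocks enters Theorem 2 only through Equation 2. For fixed $n$, Chebyshev's inequality gives the same limit when the losses in different blocks are merely uncorrelated.*

### 2.5 Detection in the rank domain

Now let $\mathcal X=\mathbb R^Q$, so that each block consists of $Q$ real columns, and make no assumption on $P_j$. The target is the tail function $G_c(t)=\mathbb P(M_{i,c}>t)$, $i\in\mathcal I_b$, of every column $c$. The loss in block $j$ and the overall loss are

$$d_j(\hat G,G)=\max_{c\text{ in block }j}\ \sup_t\Big|\sqrt{\hat G_c(t)}-\sqrt{G_c(t)}\Big|,\qquad \bar d_2^{\,2}=\frac1p\sum_jd_j^2 .$$

A bound $d_j\le\eta$ gives every marginal distribution function of the block to within $2\eta$. Because of the square roots, it also locates the upper endpoint of a uniform marginal to within a fraction $4\eta^2$ of its range. Lower tails are covered by appending negated columns.

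Let $G^I$ denote the empirical tail functions of the rows in $I$, and put $\Gamma=\log(8Qn)+4n/p$. The next two results are proved in Appendix C.

**Lemma 2.** *With probability at least $1-e^{-n}$, every nonempty $I\subseteq\mathcal I_b$ satisfies $\bar d_2^{\,2}(G^I,G)\le\Gamma/|I|$.*

**Corollary 1.** *Let $S$ be a largest set with $\bar d_2^{\,2}(G^S,G^I)\le4\Gamma/|I|$ for all nonempty $I\subseteq S$. The set $S$ can be found from the column-wise ranks alone. Under every attack, with probability at least $1-e^{-n}$,*

$$\bar d_2^{\,2}(G^S,G)\le\frac{9\,\big(\log(8Qn)+4n/p\big)}{n-2n_0}.$$

When $n_0$ is proportional to $n$, a term of order $1/p$ is unavoidable. Indeed, a column of $n$ Bernoulli variables with mean $n_0/(4n)$ has at most $n_0$ ones with probability at least $3/4$. Such a column could equally be an attack on benign nodes that all send zero.

## 3 Computational Efficiency

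The defenses above examine $2^n$ sets of nodes. We now study what polynomial time allows for the problem of Section 2.5. Table 1 summarizes the results.

Table 1: Squared error when $n_0=\lfloor\varepsilon n\rfloor$ and $Q=\lfloor n^\beta\rfloor$, with $r$ fixed and $\varepsilon,\beta$ sufficiently small positive constants.

| Setting | Squared error |
|---|---|
| No attack | $O(\log n/n)$ |
| One block, any defense | $\Omega(1)$ |
| $p\ge n$, unrestricted computation | $O(\log n/n)$ |
| $p\ge n^r$, polynomial time, all but $n/8$ blocks | $\tilde O(Q^{1/r}/n)$ |
| $p\le n^{r+1/2}$, statistical query defenses | $\Omega(Q^{1/r}/n)$ |

### 3.1 TENDER

We split the nodes into $2r-1$ groups and take the median of the group estimates. To move this median, the attacker must move $r$ groups in the same column. Benign groups are independent, so such coincidences create a large singular value in a tensor product of rank features.

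*TENsor DEtection via Ranking* (TENDER) removes weight until no such singular value remains. It combines the filtering idea of Diakonikolas et al. (2016) with the tensor flattening used to refute random constraint systems (Allen et al., 2015). Its products are taken across nodes, which is why it needs many blocks rather than many nodes.

Fix disjoint groups $V_1,\dots,V_{2r-1}$ of size $m=\lfloor n/(2r-1)\rfloor$, and ignore any remaining nodes. Let $R_{i,c}$ be the rank of node $i$ within its group in column $c$. Rank 1 is the largest, and ties are broken independently at random. A *dyadic interval* is a set $\{(s-1)2^k+1,\dots,s2^k\}$. Let $\mathcal A$ be the family of dyadic intervals contained in $\{1,\dots,m\}$.

The algorithm keeps node weights $w_i$ and block weights $\omega_j$ in $[0,1]$. For $i\in V_l$, define $x_{i,c}\in\mathbb R^{\mathcal A}$ by

$$x_{i,c}(a)=\frac{\mathbb I(R_{i,c}\in a)}{\sqrt{\nu_{l,c}(a)}},\qquad \nu_{l,c}(a)=1+\sum_{i'\in V_l:\ R_{i',c}\le\max a}w_{i'} .$$

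Let $Z_{l,c}$ be the matrix with one row $\sqrt{w_iw_{i'}}\,(x_{i,c}-x_{i',c})^\top/m$ for each pair $i<i'$ in $V_l$. For a set $\tau$ of $r$ groups, let $Z_\tau$ be the horizontal concatenation, over all columns $c$, of the Kronecker products

$$\sqrt{\omega_{j(c)}}\ \bigotimes_{l\in\tau}Z_{l,c},$$

where $j(c)$ is the block of $c$. Each row of $Z_\tau$ involves $2r$ nodes, and each of its columns belongs to one block. Finally, set

$$L=1+\log_2n,\qquad k_0=8\log(npQ)+25600\,r^2,\qquad \Lambda=pQ\,\big(16L^5k_0/m^2\big)^r .$$

---
**Algorithm 2** TENDER

**Input:** The ranks $R_{i,c}$ and the order $r$.

1. Set all weights to 1.
2. While $\|Z_\tau\|^2>4\Lambda$ for some $\tau$:
   - Take top left and right unit singular vectors $v$ and $u$ of $Z_\tau$.
   - Score each node by the squared norm of $v$ on the rows involving it. Score each block by the squared norm of $u$ on its columns.
   - Subtract $\lambda$ times its score from every weight, using the largest $\lambda$ that keeps all weights nonnegative. Recompute the features.

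**Output:** The node weights $w$ and the accepted blocks $\mathcal J=\{j:\omega_j\ge1/2\}$.

---

The server then forms the $w$-weighted empirical tail function $\hat G_{l,c}$ of each group. It takes $\hat G_c$ to be their pointwise median.

**Theorem 3.** *Let $r\ge1$, $n\ge1600r^2$, $n_0\le n/(1600r^2)$ and $p\ge n^r$. TENDER uses $\operatorname{poly}(n,p,Q)$ arithmetic operations and singular value decompositions of polynomial size matrices. For all $P_1,\dots,P_p$ and every attack, with probability at least $1-1/n$, we have $|\mathcal J|\ge p-n/8$ and*

$$\frac1p\sum_{j\in\mathcal J}d_j^2(\hat G,G)\le C\,\frac{Q^{1/r}\log^9(npQ)}{n}.$$

The proof is in Appendix D. For $r\ge2$, the rejected blocks add at most $1/n$ to the average, so the bound holds over all blocks.

Ranking likelihood ratios extends the result to an arbitrary space $\mathcal X$. Write $f_P$ for the density of $P$ and $h(P,P')=\|\sqrt{f_P}-\sqrt{f_{P'}}\|_{L^2}$ for the Hellinger distance. Given a set $\mathcal N$ of $N$ distributions, replace each message by the $Q=N^2$ numbers

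$$\phi_{P,P'}=\big(1-\sqrt{f_{P'}/f_P}\big)_+,\qquad P,P'\in\mathcal N,$$

with $\phi_{P,P'}=0$ where $f_P=0$. Run TENDER, and let $\hat P_j$ be the member of $\mathcal N$ whose tail functions for these statistics are closest to $\hat G$ in $d_j$.

**Corollary 2.** *Assume the conditions of Theorem 3, and suppose that every $P_j$ is within Hellinger distance $\eta$ of $\mathcal N$. Then, with probability at least $1-1/n$,*

$$\frac1p\sum_{j\in\mathcal J}h^2(\hat P_j,P_j)\le C\Big(\frac{N^{2/r}}n+\eta^2\Big)\log^{10}(npN).$$

The proof is in Appendix E. For a model with an $n^{-1/2}$-net of size $n^{O(1)}$, smooth or not, the rate at $p=n^r$ is $n^{-1+O(1/r)}$. The procedure is efficient whenever the densities and tail functions of the net can be evaluated efficiently.

### 3.2 Behaviour of malicious nodes under the masked zero gradient attack

For the lower bound we use the statistical query oracle of Feldman et al. (2017), whose accuracy is that of an average over $p$ samples.

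**Definition 2** (Statistical query defense). *Suppose that the blocks of $\boldsymbol M$, malicious rows included, are independent draws from a distribution on $\mathbb R^{n\times Q}$. The defense adaptively submits functions $\psi:\mathbb R^{n\times Q}\to[0,1]$. For each one it receives the mean $\bar\psi$, up to an error of at most $\max\{1/p,\sqrt{\bar\psi(1-\bar\psi)/p}\}$. It then chooses an arbitrary rule that maps a block to an estimate.*

A query may involve all $n$ nodes. In particular, the rank moments of MANDERA are such queries, as are joint rank moments of any order.

**Definition 3** (Masked zero gradient attack). *Consider a column whose benign entries have distribution $N(\mu,1)$ and average $\mu+\zeta$. The attacker draws independent standard Gaussians $g_i$, $i\in\mathcal I_m$, with average $\bar g$. Node $i$ sends*

$$-\frac{n_1}{n_0}\mu+\zeta+g_i-\bar g .$$

Like the zero gradient attack studied for MANDERA, this cancels the signal in the overall average. We choose the means so that all joint moments of the messages up to order $2r+1$ are the same for every $\mathcal I_m$, while about one mean per block is large. The proof, in Appendix F, follows the hidden direction method of Diakonikolas et al. (2017).

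**Theorem 4.** *Fix $r\ge1$, $0<\varepsilon<1/2$ and $0<\beta\le1/(20r)$. Let $n$ be large, $n_0=\lfloor\varepsilon n\rfloor$, $Q=\lfloor n^\beta\rfloor$ and $p\le n^{r+1-10r\beta}$. Let $\mathcal I_m$ be uniformly random, let $P_j=N(\mu_j,I_Q)$, and apply the masked zero gradient attack to every column.*

*There are a prior on $\mu_j$ and a valid oracle such that every statistical query defense with at most $\exp(n^{2\beta})$ queries has*

$$d_j^2(\hat G,G)\ge c\,Q^{1/r}/n$$

*on a random block with probability at least $1/6$. The constant $c>0$ depends only on $r$ and $\varepsilon$.*

## 4 Discussion and Conclusion

With many independent blocks, detection reduces a Byzantine attack to the loss of $2n_0$ samples, and the posterior attack shows that this loss is necessary. Efficient defenses face a finer trade-off. For $n^r\le p\le n^{r+1/2}$, in the setting of Table 1, the rate attained from ranks matches the statistical query lower bound up to logarithms.

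The results have limits. They need independence, or at least weak dependence, between blocks, since $p$ copies of one block are no better than one. They bound an average over blocks, and an attacker can still corrupt a few chosen ones. Theorem 4 does not cover every polynomial time algorithm. Finally, TENDER tolerates a malicious fraction only of order $1/r^2$, and its constants are not tuned for practice. We leave open whether its rate can be reached efficiently for every malicious fraction below one half.

## Ethics Statement

The two attacks in this paper are constructed to establish limits on defenses. They assume access to the benign messages and involve no real data.

## Reproducibility Statement

The paper contains no experiments. All assumptions are stated in Section 2.1 or in the individual results, and the proofs follow the references.

## A Proof of Theorem 1

*Proof.* We use the minimax theorem of Wald and Le Cam (see Strasser, 1985). For a dominated model, a compact metric decision space and a bounded loss that is continuous in the decision, the minimax risk equals the supremum of the Bayes risks of finitely supported priors.

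Fix such a prior. Split the nodes into sets $I,U,U'$ of sizes $n-2n_0,n_0,n_0$. Independently in each block:

1. Draw $P_j$ from the prior, and draw the entries of $I$ from $P_j$.
2. Draw $P_j'$ from the posterior given the entries of $I$.
3. Draw the entries of $U$ from $P_j$ and those of $U'$ from $P_j'$.

Given the entries of $I$, the distributions $P_j$ and $P_j'$ are independent and identically distributed. The construction is therefore symmetric under exchanging $(P_j,U)$ with $(P_j',U')$.

Thus $\boldsymbol M$ is the outcome of a posterior attack by $U'$ with target $\theta=(\theta(P_j))_j$. It is also the outcome of a posterior attack by $U$ with target $\theta'=(\theta(P_j'))_j$. Twice the worst-case risk of any defense is consequently at least

$$\mathbb E\,\bar d(\hat\theta,\theta)+\mathbb E\,\bar d(\hat\theta,\theta')\ge\mathbb E\,d\big(\theta(P_1'),\theta(P_1)\big).$$

Now $\theta(P_1')$ is a randomized estimator based on $n-2n_0$ samples from $P_1$, so the right side is at least the Bayes risk. Taking the supremum over priors completes the proof. $\square$

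## B Proof of Theorem 2

*Proof.* The inequalities in Algorithm 1 are strict, so $\hat\theta$ can be chosen measurably from a countable dense set.

By Equation 2 and a union bound, with probability at least $1-\delta$ we have $\bar d(T(I),\theta)<b_{|I|}$ for all nonempty $I\subseteq\mathcal I_b$. On this event $\mathcal I_b$ is feasible in step 2, so $|S|\ge n_1$. Hence $S\cap\mathcal I_b$ contains a set $I_0$ of size $n-2n_0$, and

$$\bar d(\hat\theta,\theta)\le\bar d(\hat\theta,T(I_0))+\bar d(T(I_0),\theta)\le2b_{n-2n_0}.$$

The bound on $T(I)$ follows from one more triangle inequality.

For the last claim, choose $T_m$ with risk at most $\mathcal R(m)+\xi$ and use Lemma 1(a). The risk of Algorithm 1 is then at most

$$2\,\mathcal R(n-2n_0)+2\xi+\operatorname{diam}(\Theta)\Big(\sqrt{2(n+\log p)/p}+1/p\Big).$$

Since $\sqrt2+1<3$, a small enough $\xi>0$ gives the claim. The case $\operatorname{diam}(\Theta)=0$ is trivial. $\square$

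## C Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* Fix $I$ with $|I|=k$ and a column $c$. Let $U_{(1)}<\dots<U_{(k)}$ be uniform order statistics. By the quantile transform, $\sup_t|\sqrt{G^I_c(t)}-\sqrt{G_c(t)}|$ is stochastically dominated by

$$\max_{i\le k}\ \max\Big\{\sqrt{i/k}-\sqrt{U_{(i)}},\ \sqrt{U_{(i)}}-\sqrt{(i-1)/k}\Big\}.$$

Each of these $2k$ terms exceeds $x>0$ with probability at most $e^{-kx^2}$. This follows from the binomial Chernoff bound and the inequality $\mathrm{KL}(a\,\|\,u)\ge(\sqrt a-\sqrt u)^2$ for Bernoulli distributions.

Hence $Y_j=k\,d_j^2(G^I,G)$ satisfies $\mathbb P(Y_j>s)\le2Qne^{-s}$, which gives $\mathbb Ee^{Y_j/2}\le\sqrt{8Qn}$. By independence of the blocks,

$$\mathbb P\Big(\sum_jY_j>p\log(8Qn)+4n\Big)\le e^{-2n}.$$

A union bound over $I$ finishes the proof. $\square$

*Proof of Corollary 1.* Distances between empirical tail functions depend only on the ranks. On the event of Lemma 2, the triangle inequality shows that $\mathcal I_b$ is feasible. So $I=S\cap\mathcal I_b$ has at least $n-2n_0$ elements, and

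$$\bar d_2(G^S,G)\le\bar d_2(G^S,G^I)+\bar d_2(G^I,G)\le3\sqrt{\Gamma/|I|}.\qquad\square$$

## D Proof of Theorem 3

*Proof.* A node or block of weight zero has score zero. Every iteration therefore sets a new weight to zero, and there are at most $n+p$ iterations. There are at most $4^{r-1}$ sets $\tau$, and $n^r\le p$, so the computation has polynomial size.

Put $\kappa=n/(1600r^2)$ and $B_l=V_l\cap\mathcal I_b$. We have $m\ge n/(2r)$ and $n_0\le\kappa\le m/800$. The *benign order* of $B_l$ in column $c$ is its order by decreasing value. It is uniformly random and independent across groups. Benign orders in different blocks are also independent.

**Step 1: two events that depend only on the benign orders.**

For $A\subseteq B_l$, let $z(A)\in\mathbb R^{B_l}$ be the indicator vector of $A$ minus its mean. For a dyadic interval $J\subseteq\{1,\dots,|B_l|\}$, let $z_{l,c}(J)$ be $z$ applied to the nodes at positions $J$ of the benign order. Define

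$$K_{l,c}=\sum_J\frac{z_{l,c}(J)\,z_{l,c}(J)^\top}{\max J}.$$

We have $\|z_{l,c}(J)\|^2\le|J|$ and $\mathbb E\,z_{l,c}(J)z_{l,c}(J)^\top\preceq(|J|/|B_l|)\,\mathrm{Id}$. There are at most $L$ dyadic lengths, and each contributes a harmonic sum, so $\sum_J|J|/\max J\le L^2$. Therefore $\|K_{l,c}\|\le L^2$ and $\mathbb EK_{l,c}\preceq(2L^2/m)\,\mathrm{Id}$.

Fix $\tau$ and let $Y_j=\sum_{c:\,j(c)=j}\bigotimes_{l\in\tau}K_{l,c}$. These are independent positive semidefinite matrices of dimension at most $m^r$. With $H=QL^{2r}$, they satisfy $\|Y_j\|\le H$. Independence of the groups gives $\|\mathbb EY_j\|\le H(2/m)^r$. The matrix Chernoff bound (Tropp, 2012) states that

$$\mathbb P\Big(\Big\|\sum_jY_j\Big\|\ge s\Big)\le m^r\exp\Big(\frac{(e-1)\|\sum_j\mathbb EY_j\|-s}{H}\Big).$$

Take $s=H\,[\,2p(2/m)^r+\log(4^rm^rn)\,]$, and note that $\log(4^rm^rn)\le(4L)^r$ and $p\ge m^r$. With probability at least $1-1/(4n)$, we obtain

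$$\Big\|\sum_c\bigotimes_{l\in\tau}K_{l,c}\Big\|\le pQ\,(8L^3/m)^r\quad\text{for all }\tau.\tag{3}$$

Next, let $D\subseteq\mathcal I_b$ have at most $m/8$ elements, so that it contains at most a quarter of each $B_l$. Call a block *$D$-depleted* if, for one of its columns, some $l$ and some $k_0\le k\le|B_l|$, more than half of the first $k$ nodes in the benign order of $B_l$ lie in $D$.

By Hoeffding's inequality for sampling without replacement, a given block is $D$-depleted with probability at most $Qne^{-k_0/8}=e^{-2n/\kappa}/p$. The probability that at least $\kappa$ blocks are $D$-depleted is therefore at most $e^{-2n}$. With probability at least $1-e^{-n}$,

$$\text{for every such } D,\text{ fewer than }\kappa\text{ blocks are }D\text{-depleted}.\tag{4}$$

From now on assume Equations 3 and 4 and the event of Lemma 2. Together they have probability at least $1-1/n$.

**Step 2: the benign part of $Z_\tau$ is small.**

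Suppose that all benign nodes outside such a set $D$ have weight at least $1/2$. Let $Z^0$ be the submatrix of $Z_\tau$ whose rows involve only benign nodes and whose columns belong to blocks that are not $D$-depleted. We claim that $\|Z^0\|^2\le\Lambda$.

Consider a column $c$ of such a block. For $k\ge k_0$, the first $k$ nodes of the benign order have total weight at least $k/4$. So for every $k$, one plus their weight is at least $k/k_0$.

For $a\in\mathcal A$, let $A_a=\{i\in B_l:R_{i,c}\in a\}$. Whatever the attacker sends, $A_a$ occupies consecutive positions of the benign order. These positions split into at most $2L$ dyadic intervals $J$, each with $\nu_{l,c}(a)\ge(\max J)/k_0$. A given $J$ is used by at most one $a$ of each length. By Cauchy–Schwarz,

$$\sum_{a\in\mathcal A}\frac{z(A_a)\,z(A_a)^\top}{\nu_{l,c}(a)}\preceq2L^2k_0\,K_{l,c}.$$

Deleting the factors $\sqrt{w_iw_{i'}}$ and $\sqrt{\omega_j}$ from $Z^0$ cannot decrease its norm. The map from a vector in $\mathbb R^{B_l}$ to its pairwise differences annihilates constants and has squared norm $|B_l|\le m$. Kronecker products preserve the order of positive semidefinite matrices. Together with Equation 3, these facts give

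$$\|Z^0\|^2\le\Big(\frac{2L^2k_0}{m}\Big)^r\,\Big\|\sum_c\bigotimes_{l\in\tau}K_{l,c}\Big\|\le\Lambda .$$

**Step 3: the total weight removed is at most $m/16$.**

We argue by induction. Suppose that the bound holds before some iteration. Let $D$ be the set of benign nodes whose weight is then below $1/2$, so that $|D|\le m/8$. Call the malicious nodes and the $D$-depleted blocks *guilty*. By Equation 4, there are at most $2\kappa$ of them.

Weights only decrease, so Step 2 applies with this $D$ to the present iteration and to every earlier one. In any of these iterations, $\sigma=\|Z_\tau\|>2\|Z^0\|$. Write $v=v_0+v_1$ and $u=u_0+u_1$, where $v_0$ and $u_0$ are the restrictions to the rows and columns of $Z^0$. Then

$$\sigma=v_0^\top Z_\tau u_0+v_1^\top Z_\tau u+v_0^\top Z_\tau u_1\le\frac\sigma2+\sigma\big(\|v_1\|+\|u_1\|\big).$$

Hence the guilty scores sum to at least $\|v_1\|^2+\|u_1\|^2\ge1/8$, whereas all scores sum to $2r+1\le3r$. The guilty nodes and blocks can lose weight at most $2\kappa$ in total. So the weight removed by the end of the present iteration is at most $24r\cdot2\kappa\le m/16$, which completes the induction.

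In particular $|\mathcal J|\ge p-n/8$, and each $B_l$ keeps weight at least $7m/8$.

**Step 4: large errors rarely coincide.**

Use the final weights and features. Fix a group $l$, and let $W_b$ and $W_m$ be its benign and malicious weights. Let $\bar x_b$ and $\bar x_m$ be the corresponding weighted means of $x_{i,c}$. The weighted mean of the whole group differs from $\bar x_b$ by

$$\Delta_{l,c}=\frac{W_m}{W_b+W_m}\,(\bar x_m-\bar x_b).$$

Let $y_l$ have entries $\pm\sqrt{w_iw_{i'}/(W_bW_m)}$ on pairs with one benign and one malicious node, and zero elsewhere. This unit vector does not depend on $c$. With the appropriate signs,

$$Z_{l,c}^\top y_l=\frac{\sqrt{W_bW_m}}m\,(\bar x_m-\bar x_b).$$

Since $W_b\ge7m/8$ and $W_m\le m/800$, we get $\|\Delta_{l,c}\|\le\|Z_{l,c}^\top y_l\|$. If $W_m=0$, then $\Delta_{l,c}=0$ and any unit vector will do. Applying $Z_\tau^\top$ to $\bigotimes_{l\in\tau}y_l$ and using the stopping rule gives

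$$\sum_c\omega_{j(c)}\prod_{l\in\tau}\|\Delta_{l,c}\|^2\le4\Lambda .$$

Let $\delta_j$ be the maximum, over the columns $c$ of block $j$, of the median over $l$ of $\|\Delta_{l,c}\|$. In each column, some $r$ groups attain at least the median. Summing over $\tau$ therefore yields $\sum_j\omega_j\delta_j^{2r}\le4^r\Lambda$. By Hölder's inequality,

$$\frac1p\sum_{j\in\mathcal J}\delta_j^2\le2\Big(\frac{4^r\Lambda}p\Big)^{1/r}=\frac{128L^5k_0\,Q^{1/r}}{m^2}.\tag{5}$$

**Step 5: from features to tail functions.**

Let $\tilde G_{l,c}$ be the $w$-weighted empirical tail function of $B_l$. Fix $t$, and write $g=\hat G_{l,c}(t)$ and $\tilde g=\tilde G_{l,c}(t)$. The nodes of $V_l$ with value above $t$ occupy an initial segment of the ranks. This segment splits into at most $L$ members $a$ of $\mathcal A$, each with $\nu_{l,c}(a)\le1+mg$. Hence

$$(g-\tilde g)^2\le\eta^2\,(g+1/m),\qquad\text{where }\eta^2=Lm\|\Delta_{l,c}\|^2 .$$

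If $g\ge1/m$, then $(\sqrt g-\sqrt{\tilde g})^2\le(g-\tilde g)^2/g\le2\eta^2$. Otherwise $(\sqrt g-\sqrt{\tilde g})^2\le|g-\tilde g|\le\eta^2+1/m$.

Each normalized weight on $B_l$ is at most $1/\lceil m/2\rceil$. So $\tilde G_l$ is a convex combination of the $G^I$ with $I\subseteq B_l$ and $|I|=\lceil m/2\rceil$. The function $\bar d_2^{\,2}(\cdot,G)$ is convex, and Lemma 2 gives $\bar d_2^{\,2}(\tilde G_l,G)\le2\Gamma/m$.

In each column of block $j$, some $r$ groups have $\|\Delta_{l,c}\|\le\delta_j$. The median of the $2r-1$ estimates lies between the smallest and the largest estimate of these groups. Therefore

$$d_j^2(\hat G,G)\le2\big(2Lm\,\delta_j^2+1/m\big)+2\sum_ld_j^2(\tilde G_l,G).$$

By Equation 5,

$$\frac1p\sum_{j\in\mathcal J}d_j^2(\hat G,G)\le\frac{512L^6k_0\,Q^{1/r}+2+8r\Gamma}{m}.$$

Finally, $1/m\le2r/n$, $r\le\log p$ and $k_0\le C\log^2(npQ)$, which gives the stated bound. $\square$

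## E Proof of Corollary 2

*Proof.* Write $d(P,P')$ for the distance $d_j$ between the tail functions that $P$ and $P'$ induce on the $Q$ statistics. The triangle inequality in $L^2$ gives $d\le h$.

For $P,P'\in\mathcal N$ there is a converse, of the kind proved by Pensia et al. (2024). Let $d=d(P,P')$ and $A=\{\phi_{P,P'}>s\}$, where $0<s<1$. Then $P'(A)\le(1-s)^2P(A)$, so $d\ge s\sqrt{P(A)}$. Consequently

$$\int_{f_P>f_{P'}}\big(\sqrt{f_P}-\sqrt{f_{P'}}\big)^2=\mathbb E_P\,\phi_{P,P'}^2\le\int_0^12s\min\{1,d^2/s^2\}\,ds=d^2\log(e/d^2).$$

Exchanging $P$ and $P'$ and adding, we obtain

$$h^2(P,P')\le2d^2\log(e/d^2)\le2(d^2+1/n)\log(en).$$

Let $P_j^*\in\mathcal N$ be within Hellinger distance $\eta$ of $P_j$. The choice of $\hat P_j$ gives $d(\hat P_j,P_j^*)\le2d_j(\hat G,G)+2\eta$. Hence

$$h^2(\hat P_j,P_j)\le C\big(d_j^2(\hat G,G)+\eta^2+1/n\big)\log(en).$$

Averaging over $\mathcal J$ and applying Theorem 3 completes the proof. $\square$

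## F Proof of Theorem 4

*Proof.* **Step 1: the prior.** Let $g$ be a standard Gaussian with density $\varphi$, and let $t=c_rQ^{1/(2r)}$ for a small constant $c_r\le1$. Note that $t\to\infty$ with $n$. Let $q$ be the unique polynomial of degree at most $2r+1$ with

$$\int_{-1}^1x^kq(x)\,dx=\frac1{Q-1}\Big(\mathbb Eg^k-\tfrac12\mathbb E(g+t)^k-\tfrac12\mathbb E(g-t)^k\Big),\qquad0\le k\le2r+1 .$$

The right side vanishes for $k=0$ and for odd $k$, and is $O_r(t^{2r}/Q)$ otherwise. For small $c_r$, we therefore have $|q|\le\varphi$ on $[-1,1]$. Thus $F_0=\varphi+q\,\mathbb I_{[-1,1]}$ is a probability density with mean zero. The mixture

$$F=\Big(1-\frac1Q\Big)F_0+\frac1{2Q}N(t,1)+\frac1{2Q}N(-t,1)$$

has the same first $2r+1$ moments as $g$. Independently in each column, draw $\xi\sim F$ and set $\mu=\xi\sqrt{n_0/(nn_1)}$.

**Step 2: correlations.** For a malicious set $S$, let $v_S$ equal $-\sqrt{n_1/(nn_0)}$ on $S$ and $\sqrt{n_0/(nn_1)}$ elsewhere. This is a unit vector orthogonal to $\mathbf 1$. Under the attack, a column is the sum of three independent terms: $\zeta\mathbf 1$ with $\zeta\sim N(0,1/n_1)$, the vector $\xi v_S$, and a standard Gaussian vector in $\{\mathbf 1,v_S\}^\perp$.

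If $\xi$ were standard Gaussian, the distribution of a block would not depend on $S$. Call this the *null*, with expectation $\mathbb E_0$. Let $\mathcal L_S$ be the likelihood ratio of an attacked block with respect to the null.

Let $a_k$ and $a_k'$ be the expectations of the $k$th normalized Hermite polynomial under $F$ and $F_0$. Under $N(\pm t,1)$ this expectation is $(\pm t)^k/\sqrt{k!}$. Hence

$$a_1=\dots=a_{2r+1}=0,\qquad a_1'=0,\qquad\sum_{k\ge1}a_k'^2\le1,\qquad a_k^2\le2a_k'^2+\frac{2t^{2k}}{Q^2\,k!}.$$

With $\gamma=\langle v_S,v_{S'}\rangle$, Hermite orthogonality gives

$$\chi(S,S'):=\mathbb E_0[\mathcal L_S\mathcal L_{S'}]-1=\Big(1+\sum_{k\ge2r+2}a_k^2\gamma^k\Big)^Q-1 .$$

By convexity $\sum_{k\ge0}a_k^2\le e^{t^2}$. Since $t^2\le Q\le n^\beta$, we always have $\chi\le\exp(n^{2\beta})$.

Put $\gamma_0=n^{(3\beta-1)/2}$. If $|\gamma|\le\gamma_0$, then $t^2|\gamma|\le1$. Using also $t^{2r}\le Q$, the inner sum is at most $8t^4\gamma_0^{2r+2}$ in absolute value. For large $n$ this gives

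$$|\chi|\le16\,n^{-(r+1)+(3r+6)\beta}\le\frac1{8p}.$$

For independent uniform $S$ and $S'$, we have $\gamma=(n|S\cap S'|-n_0^2)/(n_0n_1)$. Hoeffding's inequality yields

$$\mathbb P(|\gamma|>\gamma_0)\le2e^{-n_0\gamma_0^2/2}\le2\exp(-\varepsilon n^{3\beta}/3).\tag{6}$$

**Step 3: the queries reveal nothing.** Fix a query $\psi$, with mean $\psi_0$ and variance $s^2$ under the null, and mean $\psi_S$ under $S$. If $s=0$, then $\psi_S=\psi_0$. Otherwise, let $\mathcal B$ be the collection of sets $S$ with $\psi_S-\psi_0>s/\sqrt{2p}$, and suppose that it has probability $\alpha>0$.

Apply Cauchy–Schwarz to $\psi-\psi_0$ and the average of $\mathcal L_S-1$ over $\mathcal B$. This gives

$$\frac1{2p}\le\mathbb E\big[\chi(S,S')\mid S,S'\in\mathcal B\big]\le\frac1{8p}+\frac{2\exp(n^{2\beta}-\varepsilon n^{3\beta}/3)}{\alpha^2}.$$

Thus $\alpha\le\exp(-\varepsilon n^{3\beta}/7)$ for large $n$. The same bound holds for deviations of the opposite sign.

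For every other $S$, the difference $\Delta=|\psi_S-\psi_0|$ satisfies

$$\Delta^2\le\frac{\psi_0(1-\psi_0)}{2p}\le\frac{\psi_S(1-\psi_S)+\Delta}{2p}\le\frac{\max\{\psi_S(1-\psi_S),\,\Delta\}}p ,$$

so $\psi_0$ is a valid answer.

Let the oracle answer $\psi_0$ whenever this is valid, and $\psi_S$ otherwise. Condition on the randomness of the defense, and take a union bound over the queries it makes when all answers are null means. With probability $1-o(1)$ over $S$, the defense outputs one fixed rule that does not depend on $S$.

**Step 4: a fixed rule fails.** With probability $(1-1/Q)^{Q-1}\ge1/e$, exactly one column $c$ of a block draws $\xi$ from $N(\pm t,1)$. Condition on this event, on $c$ and on the sign, and average over $S$. The likelihood ratio of the resulting block has second moment under the null equal to

$$\mathbb E\Big[e^{t^2\gamma}\Big(1+\sum_{k\ge2}a_k'^2\gamma^k\Big)^{Q-1}\Big]\le\mathbb E\,e^{t^2|\gamma|+Q\gamma^2}=1+o(1),$$

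where the last step uses Equation 6. For either sign, the block is therefore within total variation $o(1)$ of the null.

The two signs are equally likely. So with probability at least $1/2-o(1)$, the quantity $\hat G_c(0)-1/2$ is zero or has the wrong sign. With probability $1-o(1)$, the mean $\mu$ of column $c$ has the chosen sign and $|\mu|\ge\frac t2\sqrt{n_0/(nn_1)}$.

Since $G_c(0)=\mathbb P(g<\mu)$, on these events $d_j^2(\hat G,G)$ is at least a positive constant multiple of $Q^{1/r}/n$, with the constant depending only on $r$ and $\varepsilon$. The total probability is at least $1/(2e)-o(1)>1/6$. $\square$
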